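# Limits of Jacobi Diffusion on Graphons: No Fully Supported Law Has a Polynomial Score of Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

DiPhon generates graphs by running a Jacobi diffusion on every edge and reversing it through an expansion in Jacobi polynomials. Its motivation is a process on graphons, shared by all graph sizes. We prove that the expansion cannot be carried to graphon space itself. No time-homogeneous Markov process on the space of all graphons, with continuous paths in cut distance, is at once size-consistent, reversible, and absolutely continuous with respect to its reference law from every initial graphon. This follows from a stronger statement about scores, taken with respect to node resampling, the only noise that a size-consistent diffusion can have. For no fixed $d$ does a fully supported law have a score operator that maps $n$-node motif densities to combinations of $(n+d)$-node motif densities for all $n$. Two constructions mark the boundary of this result. One is a fully supported law whose score is cut-continuous and arbitrarily close to a polynomial one. The other has an orthogonal expansion with the Jacobi eigenvalues, using statistics beyond motif densities, whose series converges in $L^2$ after time $\frac14\log 2$ and diverges before it.

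## 1 Introduction

A graph generative model is most useful when it can be trained at one size and deployed at another. Graphons are a natural language for this goal, since one graphon defines a random graph of every size [3, 4]. Rozada et al. [1] build on this idea in DiPhon. They write a formal Jacobi equation for a graphon and replace it by independent scalar diffusions on the cells of an $N\times N$ grid. They then match the first moment and compute the gap in the second.

The reverse process of DiPhon rests on the scalar identity

$$p_t(w\mid w_0)=\pi(w)\sum_n e^{-\lambda_nt}\phi_n(w_0)\phi_n(w),\qquad \lambda_n=n\big[\kappa+(n-1)\sigma^2/2\big].\tag{1}$$

Three properties stand behind (1). The dynamics preserve polynomials of each degree, they are reversible, and they have densities with respect to the reference law $\pi$.

The graphon equation of [1] is not well posed pointwise, so (1) is only used after a size has been fixed. The natural improvement would be a diffusion on graphons with the same three properties, where motif densities play the role of monomials. It would match all moments exactly and give one score for all sizes. We show that this improvement is impossible, and we construct two weaker substitutes.

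- **C1** We prove that no fully supported law on graphons has a polynomial score of finite order with respect to resampling noise (Theorem 1).
- **C2** We deduce that no diffusion on the space of all graphons has the three properties behind (1). Even without reversibility, a noisy size-consistent diffusion has no polynomial reverse drift of finite order at a time when its law has full support (Corollaries 1 and 2).
- **C3** We construct a fully supported law with a cut-continuous score, so polynomiality in C1 cannot be weakened to continuity (Theorem 2).
- **C4** We give a fully supported law with an orthogonal expansion in a larger class of statistics, and locate the time at which it starts to converge in $L^2$ (Theorem 3).

Section 3 states the main theorem, Section 4 applies it to time reversal, and Section 5 gives the constructions. Section 6 discusses the scope. The longer proofs are in the appendices.

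## 2 Related work

**Stochastic processes on graphons.** Crane [6] decomposes exchangeable Feller processes on graphs into edge, vertex and global updates; see also [7]. Athreya, den Hollander and Röllin [8] obtain graphon diffusions from population genetics, and Greven et al. [9] develop related models. The closest work is by Féray and Rivera-Lopez [10]. Their vertex-duplication diffusion is size-consistent and has polynomial eigenfunctions. However, its finite chains are not reversible and its stationary law lives on limits of cographs. Our result concerns every size-consistent diffusion. In generative modeling, Jamadandi, Keriven and Roumy [5] identify a different obstacle, namely that Erdős–Rényi graphs are approximate fixed points of denoisers.

**Diffusions with orthogonal polynomials.** Asking which spaces carry an expansion like (1) is Bochner's problem [11]. Bakry, Orevkov and Zani [12] study it on finite-dimensional domains. Simplices carry such expansions, which underlie Dirichlet diffusion models [2], and so does the infinite-dimensional Kingman simplex [14, 15]. We know of no earlier treatment of graphon space. On a fixed type space, Li, Shiga and Yao [16] characterize reversible Fleming–Viot processes. Handa [17] links their reversibility to quasi-invariance under reweighting, an idea that we borrow. Fully supported reversible laws exist in that setting, in contrast with ours.

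## 3 From Jacobi polynomials to graphon polynomials

### 3.1 Preliminaries

**Graphons.** A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space $(\Omega,m)$. The graph $\mathbb G(n,W)$ has independent latent points $y_1,\dots,y_n\sim m$ and independent edges with probabilities $W(y_u,y_v)$. Let $\mathcal W$ be the compact metric space of graphons under the cut distance. Motif densities generate its topology, and finite graphs are dense in it [3].

**Polynomials.** For a function $h$ of graphs on $[n]$, put $\hat h(W)=\mathbb E\,h(\mathbb G(n,W))$. Let $\mathcal P_n$ be the space of these functions, and let $\mathcal P=\bigcup_n\mathcal P_n$. The space $\mathcal P_n$ is spanned by the probabilities $p_H(W)=\mathbb P(\mathbb G(n,W)=H)$. The algebra $\mathcal P$ is dense in $C(\mathcal W)$.

A *profile* is a function $q:\Omega\to[0,1]$. Let $X^{u,q}$ be sampled like $\mathbb G(n,W)$, except that node $u$ is joined to each $v$ with probability $q(y_v)$. For $f=\hat h$, set

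$$\partial f(q)=\sum_{u=1}^n\mathbb E\,h(X^{u,q}),\qquad \partial f(y)=\partial f\big(W(y,\cdot)\big).$$

This is the derivative of $f$ when nodes with profile $q$ are added. It depends only on $f$, up to an additive constant that cancels wherever it is used.

### 3.2 Size-consistent diffusions

A *graphon diffusion* is a time-homogeneous Markov process on $\mathcal W$, defined from every starting point, with continuous paths. It is *size-consistent* if its semigroup satisfies $P_t\mathcal P_n\subset\mathcal P_n$ for all $n,t$. This holds whenever a noised $n$-node graph can be simulated from a clean $n$-node graph. It is an exact version of the requirement in [1] that diffusion and discretization commute.

Each $\mathcal P_n$ is finite-dimensional, so $P_t=e^{tL}$ on $\mathcal P$ with $L\mathcal P_n\subset\mathcal P_n$. For $c_0,c_1\ge0$, let $c_W=c_0(1-W)+c_1W$ and

$$\Gamma(f,g)=\frac12\iint c_W(y,z)\,\big(\partial f(y)-\partial f(z)\big)\big(\partial g(y)-\partial g(z)\big)\,dm(y)\,dm(z).\tag{2}$$

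This is *resampling noise*: non-adjacent nodes copy each other at rate $c_0$, and adjacent nodes at rate $c_1$. With two node classes of masses $w$ and $1-w$, it is a multiple of the Jacobi form $w(1-w)f'g'$. The following preliminary fact, proved in Appendix A, explains why we work with (2).

**Proposition 1 (Form of the noise).** *For every size-consistent graphon diffusion there are $c_0,c_1\ge0$ such that $L(fg)=fLg+gLf+2\Gamma(f,g)$ on $\mathcal P$.*

We call the diffusion *noisy* if $c_0+c_1>0$.

### 3.3 The score of a graphon law

Graphon space has no Lebesgue measure, so we define scores through integration by parts. A probability law $\pi$ on $\mathcal W$ has *score operator* $S$ if

$$\int\Gamma(f,g)\,d\pi=-\int g\,Sf\,d\pi\qquad\text{for all }f,g\in\mathcal P.\tag{3}$$

For a density $p$ on $[0,1]$, the corresponding operator is

$$Sf=\big(w(1-w)f'\big)'+w(1-w)(\log p)'f'.$$

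It carries the same information as the usual score, and for Beta laws it preserves degrees. We say that $S$ is *polynomial of order $d\ge0$* if $S\mathcal P_n\subset\mathcal P_{n+d}$ for every $n$.

**Theorem 1 (No polynomial score).** *Let $c_0,c_1\ge0$ with $c_0+c_1>0$. No probability law with full support in $\mathcal W$ has a score operator that is polynomial of finite order.*

The proof, in Appendices B and C, compares the creation and removal of node types. A score of order $d$ can only create profiles that are functions of the neighborhoods of $d+1$ existing nodes. Resampling, however, can remove nodes with much more complicated profiles.

We first shrink the mass of all possible parents of certain profiles to $e^{-\gamma T}$. This costs a factor $e^{-C_1T}$ in probability. The masses of $\ell$ such profiles can then be rescaled almost for free, in about $e^{\ell\gamma T/3}$ ways with little overlap. Graphon space allows any $\ell$, so the total probability would exceed one.

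## 4 Consequences for reversing the process

### 4.1 Spectral expansions

**Corollary 1 (No Jacobi expansion).** *A size-consistent graphon diffusion that is reversible for a fully supported law is constant in time. Consequently, no size-consistent graphon diffusion is reversible for a law $\pi$ such that $P_t(W,\cdot)\ll\pi$ for all $W\in\mathcal W$ and $t>0$.*

*Proof.* Reversibility gives $\int gLf\,d\pi=\int fLg\,d\pi$ and $\int L(fg)\,d\pi=0$. By Proposition 1, $L$ is then a score operator of order $0$. If $\pi$ has full support, Theorem 1 forces $\Gamma=0$, and (3) gives $L=0$.

For the second claim, path continuity shows that $P_t(W,\cdot)$ charges any given neighborhood of $W$ when $t$ is small. Absolute continuity therefore forces full support. The process is then constant, so every graphon would be an atom of $\pi$, which is impossible. ∎

### 4.2 Reverse-time drift

A generative model needs a time reversal even when its forward process is not reversible. For any initial law, the *reverse drift* $\hat L_t$ at time $t>0$ is defined, when it exists, by

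$$\mathbb E\big[g(W_t)\,\hat L_tf(W_t)\big]=\lim_{s\downarrow0}\frac1s\,\mathbb E\big[g(W_t)\big(f(W_{t-s})-f(W_t)\big)\big],\qquad f,g\in\mathcal P.$$

**Corollary 2 (No polynomial reversal).** *Consider a noisy size-consistent graphon diffusion. If the law of $W_t$ has full support, there is no $d$ for which a reverse drift satisfies $\hat L_t\mathcal P_n\subset\mathcal P_{n+d}$ for all $n$.*

*Proof.* By the Markov property, the limit equals $\mathbb E[fLg-L(fg)]=-\mathbb E[gLf+2\Gamma(f,g)]$, evaluated at $W_t$. Hence $(L+\hat L_t)/2$ is a score operator for the law of $W_t$, and Theorem 1 applies. ∎

Thus size consistency of the forward process does not pass to the reverse drift, even if that drift may inspect a fixed number of additional nodes.

## 5 Constructions

### 5.1 A cut-continuous score

Let $H^{u\leftarrow v}$ be the graph $H$ with node $u$ replaced by a non-adjacent twin of $v$. Define $L^0\hat h=\widehat{Q^0h}$, where

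$$Q^0h(H)=\sum_{u\ne v}c_{H_{uv}}\big(h(H^{u\leftarrow v})-h(H)\big).$$

This operator is well defined (Appendix A) and preserves every $\mathcal P_n$.

**Theorem 2 (Continuous scores exist).** *For all $c_0,c_1\ge0$ and $\varepsilon>0$, some fully supported law on $\mathcal W$ has a score operator such that, for every $f=\hat h\in\mathcal P_n$, the function $Sf$ is cut-continuous and*

$$\|Sf-L^0f\|_\infty\le\varepsilon\,n\max|h|.$$

So Theorem 1 does not extend to continuous scores. Nor is there a positive distance from polynomial scores, in the sense above, that holds for all fully supported laws. The proof is in Appendix D.

### 5.2 An expansion that tracks node classes

The second construction uses a binary version of the infinite relational model [18]. Fix $\theta>0$ and $\mu\in(0,1)$. Draw class masses from the Poisson–Dirichlet law with parameter $\theta$. Independently, join each pair of classes completely with probability $\mu$, and put no edges inside classes. Let $\pi_{\theta,\mu}$ be the law of this graphon.

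**Theorem 3 (Expansion and critical time).** *Let $c_0=c_1=1$. The law $\pi_{\theta,\mu}$ has full support, and its score operator extends to the generator of a symmetric Markov semigroup on $L^2(\pi_{\theta,\mu})$. There is an orthonormal basis of bounded functions $\phi_{n,j}$ with*

$$S\phi_{n,j}=-n(n-1+\theta)\,\phi_{n,j}.$$

*The series $\sum_{n,j}e^{-n(n-1+\theta)t}\phi_{n,j}(W)\phi_{n,j}(W')$ converges in $L^2(\pi_{\theta,\mu}^{\otimes2})$ for $t>\frac14\log2$ and diverges in that space for $t<\frac14\log2$.*

These are the eigenvalues in (1) with $\kappa=\theta$ and $\sigma^2=2$. The eigenfunctions are expectations over $n$ sampled nodes that also record which nodes share a class. The spectral computation adapts that of the neutral alleles model [14]. The critical time arises because the number of $n$-node graphs grows like $2^{n^2/2}$. The proof is in Appendix D.

## 6 Discussion and limitations

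Our results concern exact descriptions at the graphon level. They do not contradict the finite-size theorems or the experiments of [1], whose limiting reference is a single Erdős–Rényi graphon.

The hypotheses matter. Restricted families, such as complete bipartite graphons with varying part sizes, do carry Jacobi diffusions. The corollaries assume continuous paths and do not cover jump processes. Theorem 1 leaves open polynomial scores whose excess degree grows with $n$. Finally, Theorem 2 constructs a law and its score, and we do not claim an associated transition density.

## 7 Conclusion

Degree preservation, reversibility and transition densities coexist on an interval and on a simplex. For diffusions on the space of all graphons they are incompatible. A fully supported law can still have a continuous score, or an orthogonal expansion in statistics richer than motif densities.

## Appendix A. Rigid graphs and the form of the noise

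### A.1 Weighted graphs

Let $G$ be a simple graph on $[k]$ with rows $G_i\in\{0,1\}^k$. For $x$ in the simplex $\Delta_k$, let $W_{G,x}$ be the graphon $G$ on the space $([k],x)$. Write $f|_G$ for the polynomial $x\mapsto f(W_{G,x})$. It has degree at most $n$ if $f\in\mathcal P_n$. Its derivative in a direction $\beta$ with $\sum_i\beta_i=0$ is $\sum_i\beta_i\,\partial f(G_i)$.

For $\sigma:V\to[k]$, let $G[\sigma]$ be the graph $(G_{\sigma u,\sigma v})_{u,v\in V}$, and put $x^\sigma=\prod_vx_{\sigma v}$. Graphs of this form are *good* and all others are *bad*. Put $\Pi=x_1\cdots x_k$ and $\Pi_l=\Pi/x_l$.

We have $\hat h|_G=\sum_\sigma x^\sigma h(G[\sigma])$. Symmetrizing $h$ shows that the kernel of $f\mapsto f|_G$ is spanned by the $p_H$ with $H$ bad. Differentiating the same expansion gives

$$(L^0f)|_G=\sum_{i<j}c_{G_{ij}}\,x_ix_j\,(\partial_i-\partial_j)^2f|_G.\tag{4}$$

By density of finite graphs, $L^0$ is well defined and $L^0(fg)=fL^0g+gL^0f+2\Gamma(f,g)$.

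Call $G$ *$s$-rigid* if, for every $U\subset[k]$ with $|U|\ge k-s$, the inclusion is the only map $U\to[k]$ preserving both adjacency and non-adjacency. Then $G-i$ is $(s-1)$-rigid. We use two further consequences.

- Two rows $G_i,G_j$ differ in more than $s$ coordinates other than $i$. Otherwise, delete those coordinates and map $i$ to $j$.
- If the image of $\sigma$ misses at most $s$ vertices, then $G[\sigma]$ determines $\sigma$. In particular, $p_{G[\sigma]}|_G=x^\sigma$.

The graph has the *$s$-extension property* if every adjacency pattern to at most $s$ vertices is realized by another vertex.

**Lemma 1.** *For every $s$, each finite graph is an induced subgraph of a 3-rigid graph with the $s$-extension property.*

*Proof.* With probability tending to one, $\mathbb G(k,\frac12)$ contains the given graph and has the extension property. Consider a map $\sigma:U\to[k]$, with $|U|\ge k-3$, that moves $j\ge1$ vertices. At least $j(k-5)/2$ pairs $e$ have $\sigma e\ne e$. The equations $G_e=G_{\sigma e}$ have rank at least half this number, so they all hold with probability at most $2^{-j(k-5)/4}$. There are $O(k^{3+2j})$ such maps, and a union bound finishes the proof. ∎

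**Lemma 2.** *Let $G$ be 2-rigid. Let $\delta$ be a linear map from $\mathcal P$ to polynomials on $\Delta_k$ with $\delta(fg)=f|_G\,\delta g+g|_G\,\delta f$. Suppose that $\delta p_H=0$ for bad $H$, and that $\deg\delta f\le n+d$ for $f\in\mathcal P_n$. Then $\delta f=\sum_i\beta_i(x)\,\partial f(G_i)$ for unique polynomials $\beta_i$ with zero sum, and these have degree at most $d+1$.*

*Proof.* The map $\delta$ descends to the algebra $\{f|_G\}$, which contains $\Pi_l$ and $x_i\Pi_l$ for all $i,l$. It therefore extends uniquely to a derivation of the rational functions on $\Delta_k$. For every $l$, the function $\beta_i=\delta x_i$ satisfies

$$\Pi_l\,\beta_i=\delta(x_i\Pi_l)-x_i\,\delta\Pi_l.$$

The right side is a polynomial of degree at most $k+d$. The $\Pi_l$ have no common factor, which proves the claim. ∎

### A.2 Proof of Proposition 1

Let $2\Gamma_L(f,g)=L(fg)-fLg-gLf$. By Itô's formula, $\Gamma_L$ is positive semidefinite and is a derivation in each argument.

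Suppose that $f\ge0$ and $f(W)=0$. Then $Lf(W)\ge0$. Applying this to $f(1-Mf)^2$ gives $Lf(W)\ge4M\Gamma_L(f,f)(W)$ for all $M$. Hence $\Gamma_L(f,\cdot)(W)=0$.

Fix a 2-rigid $G$. Applying Lemma 2 to each argument in turn gives

$$\Gamma_L(f,g)|_G=\sum_{i,j}a_{ij}(x)\,\partial f(G_i)\,\partial g(G_j),$$

where $a$ is symmetric, has zero row sums, and has degree at most two. On the face $x_i=0$ we have $\Gamma_L(p_G,g)=0$. Testing with $g|_G=\Pi_i$ and $g|_G=x_j\Pi_i$ shows that $a_{ij}$ vanishes there. Thus $a_{ij}=-\alpha_{ij}x_ix_j$ for $i\ne j$, as for polynomial diffusions on a simplex [13].

Let $\rho$ be the edge density. If $i\sim j$, then on the face spanned by $i,j$,

$$\Gamma_L(\rho,\rho)=4\alpha_{ij}x_ix_j(x_i-x_j)^2.$$

The graphons on this face do not depend on $G,i,j$. So $\alpha_{ij}$ is a universal constant $c_1\ge0$.

If $i\not\sim j$, choose $l$ adjacent to exactly one of them, say $i$. On the face spanned by $i,j,l$,

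$$\Gamma_L(\rho,\rho)=4\big[c_1x_ix_l(x_i-x_l)^2+\alpha_{ij}x_ix_jx_l^2+\alpha_{lj}x_lx_jx_i^2\big].$$

Again the graphons do not depend on the choices, so $\alpha_{ij}$ is a universal constant $c_0$. Taking $x_i=x_l$ shows that $c_0\ge0$. Hence $\Gamma_L=\Gamma$ at every $W_{G,x}$, and these graphons are dense by Lemma 1. ∎

## Appendix B. Structure of a polynomial score

Throughout Appendices B and C, we assume that $\pi$ has full support and a polynomial score $S$ of order $d$. Put $r=d+1$. By (3) and full support, $S$ is linear and $S(fg)=fSg+gSf+2\Gamma(f,g)$. Therefore $D=S-L^0$ is a derivation with $D\mathcal P_n\subset\mathcal P_{n+d}$.

### B.1 Reweighting flows

For $f\in\mathcal P$, let

$$v_f(y)=\int c_W(y,z)\big(\partial f(y)-\partial f(z)\big)\,dm(z).$$

Keep the function $W$ fixed and evolve the measure by $\dot m_t=-v_f\,m_t$, with $v_f$ computed from $m_t$. This is a polynomial differential equation for $dm_t/dm\in L^\infty$. It preserves mass, and it has global solutions because $v_f$ is bounded. Denote the resulting graphon by $F_tW$. Along this flow, $\dot g=-\Gamma(f,g)$.

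**Lemma 3.** *The maps $F_t$ are homeomorphisms of $\mathcal W$, and for every Borel set $A$,*

$$\pi(F_tA)=\int_A\exp\Big(-\int_0^tSf(F_sW)\,ds\Big)\,d\pi(W).\tag{5}$$

*Proof.* Consider the operators $g\mapsto-\Gamma(f,g)$ and $\mathcal Ag=-\Gamma(f,g)-g\,Sf$. Each maps $\hat h\in\mathcal P_n$ to some $\hat h'\in\mathcal P_{n+C}$ with $\max|h'|\le Cn\max|h|$, where $C$ depends on $f$. Hence the Taylor series in $t$ of

$$g(F_tW)\qquad\text{and}\qquad g(F_tW)\,e^{-\int_0^tSf(F_sW)ds}$$

converge to these functions uniformly in $W$, on an interval that does not depend on $g$. The first series shows that $F_t$ is well defined and continuous on $\mathcal W$.

The second series has coefficients $\mathcal A^jg/j!$. For $j\ge1$, these integrate to zero by (3). This proves (5) for small $t$, and composition gives all $t$. ∎

We also obtain a minimum principle. Suppose that $f\ge0$, $f(W_0)=0$ and $Sf(W_0)<0$. Put $\tilde f=f+(Sf-Sf(W_0))^4$. On the zero set of $\tilde f$ we have $S\tilde f=Sf(W_0)$. By compactness, $S\tilde f\le-c<0$ on some nonempty open set $\{\tilde f<\varepsilon\}$.

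The flow of $\tilde f$ maps this set into itself and, by (5), multiplies its positive measure by at least $e^{ct}$. This is impossible, so $Sf\ge0$ at every zero of a nonnegative $f$. If $p_H(W_{G,x})=0$, then $p_H$ vanishes on the face spanned by the support of $x$. With (4), we conclude that

$$p_H(W_{G,x})=0\quad\Longrightarrow\quad Dp_H(W_{G,x})\ge0.\tag{6}$$

### B.2 New profiles have at most $r$ parents

At $W_{G,x}$, for $f=\hat h$ and $X=\mathbb G(n,W_{G,x})$, define the effect of toggling one pair by

$$\tau_{ij}f=\frac12\sum_{u\ne v}\mathbb E\big[h(X\text{ with }uv\text{ toggled})-h(X)\ \big|\ y_u=i,\ y_v=j\big].$$

For $Z\subset[k]$, the *trace* of a vertex $j$ is $(G_{ij})_{i\in Z}$. Let $\mathcal J_Z$ be the set of $q\in[0,1]^k$ such that $q_j$, for $j\notin Z$, depends only on the trace of $j$. It contains $G_i$ for each $i\in Z$. Put

$$\|\varphi\|_Z=\max_{i\in Z}\ \sup_{q\in\mathcal J_Z,\ q\ne G_i}\frac{|\varphi(q)-\varphi(G_i)|}{|q-G_i|_\infty}.$$

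Call $G$ *generic* if it is 3-rigid and has the $(r+2)$-extension property.

**Lemma 4.** *There is a constant $C$ such that, for all generic $G$, $x\in\Delta_k$ and $f\in\mathcal P$,*

$$|Df(W_{G,x})|\le C\Big(\mathbb E\|\partial f\|_Z+\sum_{i,j}x_ix_j|\tau_{ij}f|+\sum_ix_i|\tau_{ii}f|\Big),$$

*where $Z$ is the set of values of $r$ independent samples from $x$.*

*Proof.* In Steps 1–3, the graph $G$ need only be 2-rigid.

**Step 1: Defects.** This step follows the pattern of Crane's decomposition [6]. Fix an interior point $x$. By (6) and Kolmogorov's theorem, the formula

$$\nu(X[n]=H)=Dp_H(W_{G,x}),\qquad H\text{ bad},$$

defines a $\sigma$-finite measure on graphs $X$ on $\mathbb N$ that contain a finite bad set. It is invariant under finite permutations.

For bad $H$, we have $D(p_Hp_{H'})=p_{H'}Dp_H$ at $W_{G,x}$. So, given $X[n]=H$, the nodes beyond $n$ form a sample from $W_{G,x}$. Rigidity identifies their classes $\sigma(v)$.

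Apply de Finetti's theorem to the sequence $(\sigma(v),X_{1v},\dots,X_{nv})_{v>n}$. Each $u\le n$ has a profile $q^u\in[0,1]^k$, its limiting edge frequencies to the classes. Given the directing measure, the pairs $(\sigma(v),X_{uv})_{v>n}$ are independent, with $\sigma(v)\sim x$ and $X_{uv}\sim\mathrm{Ber}(q^u_{\sigma(v)})$.

Say that a node has class $i$ if its profile is $G_i$. A *defect* is a node with no class, or a pair of nodes with classes whose adjacency disagrees with $G$. The previous paragraph and permutation invariance show that, almost everywhere, every finite bad set contains all defects. Conversely, each defect becomes a bad set after adding finitely many nodes with arbitrarily large labels. Hence there is exactly one defect.

Let $\lambda_x$ be the image of $\nu$ under $q^1$, restricted to the event that the defect is node $1$. Let $e_{ij}(x)=e_{ji}(x)$ be the mass of the event that the defect is $\{1,2\}$, with classes $i,j$.

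Given the profile or classes of the defect, all other nodes follow the independent rule above. Indeed, the rule holds for nodes $n+1,\dots,n+s$ on the event that $[n]$ is bad. Permute these nodes to the first $s$ positions after the defect, and let $n\to\infty$ by monotone convergence. Summing over the position of the defect gives

$$Dp_H(W_{G,x})=\int\partial p_H\,d\lambda_x+\sum_{i,j}e_{ij}(x)\,\tau_{ij}p_H,\qquad H\text{ bad}.\tag{7}$$

Here $\partial p_H$ is computed from the indicator of $H$. It vanishes at the rows of $G$, and all terms in (7) are nonnegative.

**Step 2: Polynomial dependence on $x$.** For $\sigma:V\to[k]$ onto and $b\in\{0,1\}^V$, put

$$q_\sigma^b=\prod_vq_{\sigma v}^{b_v}(1-q_{\sigma v})^{1-b_v}.$$

We omit $\sigma$ when it is the identity. The *distance* of this monomial is $\min_i|b-G_i\circ\sigma|_1$. The polynomial $\varphi_0=1-\sum_iq^{G_i}$ is comparable on $[0,1]^k$ to the distance from the set of rows. Define

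$$R(x)=\int\varphi_0\,d\lambda_x+\sum_{i,j}\frac{e_{ij}(x)}{x_j}.$$

Let $f_s\in\mathcal P$ be the probability of the following event: the first $k$ nodes induce $G$, and exactly one of the next $s$ nodes has an adjacency vector to them that is not a row. Keeping in (7) only the defects attached to that node gives $s\Pi R\le Df_s$. In particular, $R$ is finite.

At a boundary point of $\Delta_k$ we have $p_G=0$, so (6) gives $Df_s\le Dp_G$. Since $s$ is arbitrary, $\Pi R\to0$ at the boundary. Consequently, *a rational function with monomial denominator that is $O(R)$ is a polynomial.*

Let $H$ be $G[\sigma]$ plus one node with adjacency vector $b$. If the distance is at least two, rigidity shows that deleting any other node leaves a bad graph. Then (7) reads

$$Dp_H|_G=x^\sigma\int q_\sigma^b\,d\lambda_x.$$

The integral is $O(R)$, so it is a polynomial of degree at most $r$. The span of these monomials contains every polynomial multiple of $\varphi_0^2$, so they determine $\lambda_x$. By interpolation at interior points, $\lambda_x$ is itself polynomial of degree at most $r$. It extends to the boundary as a positive measure that gives no mass to the rows and integrates $\varphi_0$.

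Next take $\sigma$ to be the identity, and let $b$ be $G_i$ with coordinate $j$ toggled. By rigidity, only one toggle makes $H$ good, and the last sum in (7) is $\Pi e_{ij}/x_j$. It follows that $e_{ij}/x_j$ is a polynomial of degree at most $r$. By symmetry,

$$e_{ij}=x_ix_j\epsilon_{ij}\quad(i\ne j),\qquad e_{ii}=x_i\epsilon_{ii},$$

where the $\epsilon_{ij}$ are polynomials of degree at most $r$.

Let $G_{i(q)}$ be a row nearest to $q$. Subtract from $D$ the derivation $\int(\partial f(q)-\partial f(G_{i(q)}))\,d\lambda_x+\sum e_{ij}\tau_{ij}f$, and apply Lemma 2. On all of $\Delta_k$ we obtain

$$Df(W_{G,x})=\Lambda^G_x(\partial f)+\sum_{i,j}e_{ij}(x)\,\tau_{ij}f,\tag{8}$$

where

$$\Lambda^G_x\varphi=\int\big(\varphi(q)-\varphi(G_{i(q)})\big)\,d\lambda_x+\sum_i\beta_i(x)\varphi(G_i),\qquad\sum_i\beta_i=0.$$

The functional $\Lambda_x^G$ has degree at most $r$ in $x$.

**Step 3: Compatibility between graphs.** A *jump functional* is a finite linear combination of maps $\varphi\mapsto\int(\varphi(q)-\varphi(z))\,d\lambda$ with $z\in[0,1]^k$ and $\int|q-z|\,d\lambda<\infty$. At interior $x$, representation (8) is unique among jump functionals $\Lambda$ and symmetric matrices $e$.

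To prove this, suppose that $(\Lambda,e)$ represents zero. As in Step 2, $\Lambda$ kills the monomials of distance at least two. Let $\varphi$ be a monomial of distance at least one, and put $\zeta_s=\sum_i(q^{G_i})^s$. Then $\varphi(1-\zeta_s)$ is a sum of monomials of distance at least two, so $\Lambda\varphi=\Lambda(\varphi\zeta_s)$.

The functions $\varphi\zeta_s$ tend to zero pointwise. They are uniformly Lipschitz, because $|\varphi|\le C(1-q^{G_i})$ and $s(1-z)z^{s-1}\le1$ on $[0,1]$. Dominated convergence gives $\Lambda\varphi=0$. Thus $\Lambda$ kills every polynomial vanishing at the rows, and $\Lambda\varphi=\sum_i\beta_i\varphi(G_i)$ with $\sum_i\beta_i=0$. The distance-one graphs of Step 2 now give $e=0$. Testing with $f|_G=\Pi$ and $f|_G=x_i\Pi$ gives $\beta=0$.

We use uniqueness twice. First, let $G'$ be a 2-rigid induced subgraph of $G$. Then $\Lambda_x^{G'}\varphi=\Lambda_x^G\varphi$ whenever $x$ and $\varphi$ involve only $G'$, and the $\epsilon_{ij}$ agree likewise. Any two graphs can be glued along a common induced subgraph and then embedded by Lemma 1. Therefore:

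(∗) *For given $x$ and $\varphi$, the value $\Lambda_x^G\varphi$ depends only on the graph induced on the support of $x$ and the variables of $\varphi$. The same holds for $\epsilon_{ij}(x)$, with variables $i,j$.*

Second, add a non-adjacent twin $j'$ of a vertex $j$ to $G'$, and embed the result in a 2-rigid $G$. Splitting the weight of $j$ in proportions $\alpha,1-\alpha$ gives a weight vector $x^\alpha$ with the same graphon. Uniqueness gives

$$\Lambda_x^{G'}(q_j^2)=\Lambda_{x^\alpha}^G\big((\alpha q_j+(1-\alpha)q_{j'})^2\big).$$

Let $x_j\to0$ and take the coefficient of $\alpha^2$. By (∗), in every 2-rigid graph,

$$\Lambda_x^G\big((q_j-q_{j'})^2\big)=0\tag{9}$$

whenever $j,j'$ are distinct, non-adjacent, outside $Z=\operatorname{supp}x$, and have the same trace on $Z$. Call such a pair *admissible*.

**Step 4: Weights with small support.** Let $G$ be generic and $|Z|\le r$. Put

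$$\chi_i=\prod_{a\ne i}q_a^{G_{ia}}(1-q_a)^{1-G_{ia}}.$$

Any two rows $G_i,G_{i'}$ differ in at least two coordinates outside $\{i,i'\}$. Hence $\sum_i\chi_i\le1$, with equality exactly on the segments $I_i=\{q:q_a=G_{ia}\text{ for all }a\ne i\}$.

For an admissible pair, split $\varphi=(q_j-q_{j'})^2$ as

$$\varphi=\varphi\Big(1-\sum_i\chi_i\Big)+\sum_i\varphi\chi_i.$$

The functional $\Lambda^G_x$ is nonnegative on each term. This is immediate for the terms that vanish at all rows. Each remaining term has $i\notin Z\cup\{j,j'\}$, does not involve $q_i$, and vanishes at all rows of $G-i$. For these terms, use $\Lambda^G_x=\Lambda_x^{G-i}$.

By (9), every term therefore has value zero. The first term shows that $\varphi=0$ holds $\lambda_x$-almost everywhere off the segments. The term $i=j$ shows that $\lambda_x(I_j)=0$.

By the extension property, any two vertices outside $Z$ with the same trace have a common admissible partner. Also $I_i\subset\mathcal J_Z$ for $i\in Z$. Hence $\lambda_x$ is carried by $\mathcal J_Z$.

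For $i\notin Z$, the extension property gives an admissible pair with $\varphi(G_i)=1$. So $G_i\notin\mathcal J_Z$. After changing the $\beta_i$ by finite amounts, we may therefore choose $i(q)\in Z$. For this pair, $\beta_i=\Lambda_x^G(\varphi\chi_i)=0$. We conclude that, for every polynomial $\varphi$,

$$|\Lambda_x^G\varphi|\le C(G,x)\,\|\varphi\|_Z.\tag{10}$$

The set $\mathcal J_Z$ is a cube with coordinates indexed by $Z\sqcup\{0,1\}^Z$. On this cube, the seminorm depends only on the graph induced on $Z$. The functional depends only on that graph and $x$, as one sees by gluing two generic graphs inside a third. The same is then true of the constant in (10).

**Step 5: Polarization.** Let $P$ be homogeneous of degree $r$, and let $z_1,\dots,z_r$ be independent samples from $x$. Then

$$P(x)=\frac1{r!}\,\mathbb E\sum_{U\subset[r]}(-1)^{r-|U|}P\Big(\sum_{u\in U}\mathbf 1_{z_u}\Big).$$

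Homogenize $x'\mapsto\Lambda^G_{x'}\varphi$, holding $\varphi=\partial f$ fixed at $W_{G,x}$, and apply this identity. Only finitely many weighted graphs on at most $r$ vertices occur on the right. So (10) gives $|\Lambda_x^G(\partial f)|\le C\,\mathbb E\|\partial f\|_Z$. The same identity and (∗) bound all $\epsilon_{ij}$ uniformly. Substituting into (8) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

### C.1 Node statistics

Let $K=2^r+1$. Let $W^*$ be a complete $K$-partite graphon with distinct part sizes $x_j^*$. Its parts have distinct degrees. Choose nonnegative polynomials $P_j$ equal to $1/x_j^*$ at the degree of part $j$ and to zero at the degrees of the other parts.

For any graphon $W$ and profile $q$, define

$$w_j(y)=P_j\Big(\int W(y,z)\,dm(z)\Big),\qquad\omega_j=\int w_j\,dm,\qquad\Phi_j(q)=\int q\,w_j\,dm.$$

Write $\Phi(y)=\Phi(W(y,\cdot))\in[0,B]^K$, where $B$ bounds all $P_j$ on $[0,1]$. Put $\bar c(y)=\int c_W(y,z)\,dm(z)$.

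These quantities are Lipschitz in $m$ for total variation. The joint moments of $(\Phi,\bar c)$ lie in $\mathcal P$, so their joint law under $m$ depends continuously on $W\in\mathcal W$.

The *level* of a point of $\mathbb R^K$ is its $\ell^\infty$ distance from $\{0,1\}^K$. The level of a node $y$ is that of $\Phi(y)$. At $W^*$, all nodes have level zero and $\omega_j=1$.

Let $\mathcal O\subset(0,1)^K$ be the open set of points whose coordinates, together with $0$ and $1$, are pairwise more than $(4r+5)\eta$ apart. Fix $\eta>0$ so that $\mathcal O$ is nonempty. We work in the open set

$$\mathcal U=\{W:|\omega_j-1|<\eta/4\text{ for all }j\}.$$

There, a node of level at least $\eta/2$ has some $\Phi_j\in[\eta/2,1-\eta/2]$. Its degree is then at least $\eta/(4B)$ away from both $0$ and $1$. Thus

$$\bar c(y)\ge2\gamma:=(c_0+c_1)\frac{\eta}{4B}>0\qquad\text{on nodes of level at least }\eta/2.\tag{11}$$

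For a smooth $\psi:\mathbb R^K\to\mathbb R$ with finite $C^2$ norm, define

$$f_\psi=\int\psi(\Phi)\,dm,\qquad N_\psi=\int\big(|\psi|+|\nabla\psi|+|\nabla^2\psi|\big)(\Phi)\,dm,$$

and let $\psi^\sharp(a)=\sup_{a'\ne a}|\psi(a')-\psi(a)|/|a'-a|_\infty$. Below, constants $C$ depend only on $S,c_0,c_1$ and the choices just made.

**Lemma 5.** *The function $Sf_\psi$, the flow of $f_\psi$, and (5) extend from polynomial $\psi$ to these smooth $\psi$. Moreover,*

$$|v_{f_\psi}(y)-\bar c(y)\psi(\Phi(y))|\le CN_\psi,\tag{12}$$

$$|Sf_\psi|\le CN_\psi+C\int\psi^\sharp(\Phi)\,dm.\tag{13}$$

*If $\psi$ is supported in $\mathcal O$, then on $\mathcal U$,*

$$|Sf_\psi|\le C\|\psi\|_{C^2}\;m\{\text{level}\ge\eta\}.\tag{14}$$

*Proof.* First let $\psi$ be polynomial, so that $f_\psi\in\mathcal P$. By the chain rule, up to an additive constant,

$$\partial f_\psi(q)=\psi(\Phi(q))+E(q),$$

where $E$ and its Lipschitz constant for the supremum norm are at most $CN_\psi$. This gives (12).

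At $W_{G,x}$, the chain rule also bounds both $|\tau_{ij}f_\psi|$ and $|(\partial_i-\partial_j)^2f_\psi|$ by

$$C\big(|\nabla\psi(\Phi(i))|+|\nabla\psi(\Phi(j))|+N_\psi\big).$$

For generic $G$, equation (4) and Lemma 4 therefore give

$$|Sf_\psi(W_{G,x})|\le CN_\psi+C\,\mathbb E\|\psi\circ\Phi\|_Z.\tag{15}$$

By density, $\|Sf_\psi\|_\infty\le C\|\psi\|_{C^2([0,B]^K)}$. Approximate a smooth $\psi$ by polynomials in this norm. The scores converge uniformly. By Gronwall's inequality in total variation, so do the flows and their inverses on bounded time intervals. Thus (5), (12) and (15) pass to the limit.

Since $\|\psi\circ\Phi\|_Z\le B\sum_{i\in Z}\psi^\sharp(\Phi(i))$, inequality (15) gives (13) at generic graphs. The function $\psi^\sharp$ is continuous, so (13) holds everywhere.

For (14), take $W_{G,x}\in\mathcal U$ with $G$ generic and $\max_ix_i\le\eta/(rB)$. These graphons are dense in $\mathcal U$. Suppose that all nodes of $Z$ have level below $\eta$. For each $j\le K$, round $(\Phi_j(i))_{i\in Z}$ to a trace $b_j\in\{0,1\}^Z$.

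Under the measure $w_j\,dm$, the nodes that lie in $Z$ or have a trace other than $b_j$ have mass at most $(2r+1)\eta$. So, for $q\in\mathcal J_Z$, the number $\Phi_j(q)$ is within $(2r+2)\eta$ of the value of $q$ on the trace $b_j$.

Since $K>2^r$, two of the $b_j$ coincide. Hence $\Phi(q)\notin\mathcal O$ and $\|\psi\circ\Phi\|_Z=0$. The remaining choices of $Z$ have probability at most $r\,m\{\text{level}\ge\eta\}$. This proves (14) on a dense subset of $\mathcal U$. The right side of (14) is upper semicontinuous, so the bound holds on all of $\mathcal U$. ∎

### C.2 A starting set

Let $\ell$ be an integer, to be chosen last. Choose points $o_1,\dots,o_\ell$ and a radius $\varrho>0$ so that the balls $\mathsf B(o_i,6\varrho)$ are disjoint and contained in $\mathcal O$. Let $A$ be the set of graphons satisfying, for all $i,j$,

$$|\omega_j-1|<\eta/8,\qquad m\{\text{level}\ge\eta/2\}<\varepsilon,\qquad m\{\Phi\in\mathsf B(o_i,\varrho)\}>\varepsilon'.$$

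The balls are open, so $A$ is open. For each $\varepsilon>0$, it is nonempty when $\varepsilon'>0$ is small enough. To see this, add $\ell$ tiny classes to $W^*$, and join the $i$th to part $j$ with probability $(o_i)_j$. Full support gives $\pi(A)>0$.

We fix $\varepsilon$ small enough for the estimates below, and then fix $\varepsilon'$.

### C.3 Removing the possible parents

We use moving thresholds, in the manner of De Giorgi's iteration. Let

$$a_n=\frac{\eta n}{n+1},\qquad g_n=a_{n+1}-a_n.$$

Choose smooth functions $0\le\psi_n\le1$ that vanish at levels up to $a_n+g_n/3$ and equal one at levels from $a_n+2g_n/3$. We may require $|\nabla\psi_n|\le Cn^2$ and $|\nabla^2\psi_n|\le Cn^4$.

Start from $W\in A$. In stage $n=1,2,\dots$, run the flow of $f_{\psi_n}$ for unit time. Let $E_n$ be the set of nodes of level at least $a_n$ at the start of stage $n$, and let $M_n$ be its mass at that moment. We claim that

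$$M_n\le\varepsilon e^{-\gamma(n-1)}.\tag{16}$$

This holds for $n=1$. Assume it up to stage $n$. As long as levels have varied by less than $g_n/3$ during this stage, only nodes of $E_n$ contribute to $N_{\psi_n}$. As long as the mass of $E_n$ has also not doubled, we have $N_{\psi_n}\le Cn^4M_n$.

By (12), the same quantity bounds both the speed of $m$ in total variation and the upward growth rate of each log-weight. For small $\varepsilon$,

$$\sum_{i\ge n}Ci^4\varepsilon e^{-\gamma(i-1)}<\min\{g_n/3,\ \gamma,\ \varrho,\ \eta/16,\ \log2\}\qquad\text{for every }n.\tag{17}$$

So neither stopping condition is reached, and the graphon stays in $\mathcal U$.

Each node of $E_{n+1}$ belongs to $E_n$ and has $\psi_n(\Phi)=1$ throughout stage $n$. By (11) and (12), its log-weight decreases at rate at least $\gamma$. This proves (16).

We now bound the change of measure. By (17), at any time during stage $n$ and for each $i\le n$, the nodes of level at least $a_{i+1}$ belong to $E_i$ and have mass at most $2M_i$.

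At levels below $a_{i+2}$ we have $\psi_n^\sharp\le Ci^2$. If $n\ge i+3$, this follows from the distance to the support of $\psi_n$. Otherwise it follows from the global bound $\psi_n^\sharp\le Cn^2$. Splitting the integral in (13) by level gives

$$|Sf_{\psi_n}|\le Cn^4M_n+C+C\sum_{i\le n}i^2M_i\le C_1.$$

The constant $C_1$ does not depend on $n$, $\ell$, $\varepsilon$ or $\varepsilon'$.

Let $A_T$ be the image of $A$ after $T$ stages. By (5),

$$\pi(A_T)\ge e^{-C_1T}\pi(A).\tag{18}$$

On $A_T$, the nodes of level at least $a_{T+1}$ have mass at most $e^{-\gamma T}$. Each $\Phi(y)$ has moved by less than $\varrho$, and each log-weight has decreased by at most $CT$.

### C.4 Counting the images

Choose smooth functions $0\le\xi_i\le1$, equal to one on $\mathsf B(o_i,4\varrho)$ and supported in $\mathsf B(o_i,5\varrho)$. Let $\mathbf t\in[0,e^{\gamma T/3}]^\ell$ be an integer vector. Starting from $A_T$, run the flow of $f_{\xi_i}$ for time $t_i$, for $i=1,\dots,\ell$ in order. Call the image $A_{T,\mathbf t}$. From now on $T\to\infty$, and implicit constants may depend on all the fixed parameters.

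Consider the time until some level has moved by $\eta-a_{T+1}=\eta/(T+2)$, the mass of $E_{T+1}$ has doubled, or the graphon has left $\mathcal U$. Before that time, the definition of $N_{\xi_i}$ and (14) give

$$N_{\xi_i}+|Sf_{\xi_i}|=O(e^{-\gamma T}).$$

The total displacement in total variation, and the upward change of each log-weight, are therefore $O(e^{-2\gamma T/3})$. So for large $T$ that time is never reached. The integrated score is $o(1)$, and (5) and (18) yield

$$\pi(A_{T,\mathbf t})\ge\tfrac12e^{-C_1T}\pi(A).\tag{19}$$

It remains to bound the overlap of these sets. For a graphon $W'\in A_{T,\mathbf t}$ with measure $m'$, define

$$Y_i(s)=\int_{\{\Phi\in\mathsf B(o_i,3\varrho)\}}e^{s\bar c(y)}\,dm'(y),$$

where $\Phi$ and $\bar c$ are computed in $W'$. This function depends only on the point $W'\in\mathcal W$.

Throughout the last $\ell$ flows, each node in this integral had $\xi_i=1$ and $\xi_{i'}=0$ for $i'\ne i$. Its value of $\bar c$ varied by $O(e^{-2\gamma T/3})$. By (12), its log-weight changed by $-t_i\bar c(y)+o(1)$.

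Hence $Y_i(t_i)$ is $1+o(1)$ times the mass of these nodes after stage $T$. They include all nodes that started in $\mathsf B(o_i,\varrho)$, so

$$\tfrac12\varepsilon'e^{-CT}\le Y_i(t_i)\le2.$$

By (11), $(\log Y_i)'\ge2\gamma$. A given $W'$ is therefore compatible with only $O(T)$ values of each $t_i$. It lies in at most $O(T^\ell)$ of the sets $A_{T,\mathbf t}$.

Summing (19) over $\mathbf t$ gives

$$\tfrac12\,e^{(\ell\gamma/3-C_1)T}\,\pi(A)\le O(T^\ell).$$

Neither $\gamma$ nor $C_1$ depends on $\ell$. Choosing $\ell>3C_1/\gamma$ and letting $T\to\infty$ contradicts $\pi(A)>0$. ∎

## Appendix D. Proofs for the constructions

### D.1 Proof of Theorem 2

Choose numbers $\varepsilon_H>0$, indexed by all finite labeled graphs, such that $\sum_H|H|^2\varepsilon_H$ is finite and $2(c_0+c_1)\sum_H|H|^2\varepsilon_H\le\varepsilon$. Here $|H|$ is the number of nodes. For a 2-rigid $G$ on $[k]$, define on the open simplex

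$$V_G=-\sum_{H\text{ good}}|H|\log\big(1+\varepsilon_H\log(1/p_H)\big).$$

For good $H$ we have $p_H\ge(\min_ix_i)^{|H|}$. The series and its first derivatives therefore converge locally uniformly.

In the coordinates $z_i=\log(x_i/x_k)$, the measure $dx/\Pi$ is Lebesgue measure on $\mathbb R^{k-1}$. The term $H=G$ gives $e^{V_G}\le(1+\varepsilon_G|z|_\infty)^{-k}$, so $e^{V_G}dx/\Pi$ is finite. Let $\pi_G$ be its normalized image under $x\mapsto W_{G,x}$. Let $\pi$ be a mixture of all the $\pi_G$ with positive weights. By Lemma 1, $\pi$ has full support.

Define

$$Sf=L^0f+\sum_H\frac{|H|\,\varepsilon_H}{1+\varepsilon_H\log(1/p_H)}\cdot\frac{\Gamma(f,p_H)}{p_H},$$

where a term is zero wherever $p_H=0$. Since $\partial p_H\ge0$ and $\int\partial p_H\,dm=|H|p_H$, we have

$$|\Gamma(f,p_H)|\le\|v_f\|_\infty|H|\,p_H\le2(c_0+c_1)\,n\max|h|\,|H|\,p_H.$$

Each term is thus continuous on $\mathcal W$, including at the zeros of $p_H$. The series converges uniformly and satisfies the stated bound.

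By (4), $L^0f$ is the divergence of the vector field $\Gamma(f,\cdot)$ with respect to $dx/\Pi$. Its divergence with respect to $e^{V_G}dx/\Pi$ is therefore $L^0f+\Gamma(f,V_G)=Sf$. The field is bounded in the coordinates $z$, and the density is integrable. So integration by parts has no boundary term. This proves (3) for each $\pi_G$, and hence for $\pi$. ∎

### D.2 Proof of Theorem 3

We use two standard facts about Poisson–Dirichlet masses [19]. They arise by stick breaking with independent $\mathrm{Beta}(1,\theta)$ fractions. In a sample of $n$ nodes, given the classes of the others, a node joins the class of each other node with probability $1/(n-1+\theta)$ and starts a new class with probability $\theta/(n-1+\theta)$.

With positive probability, the first $k$ masses are arbitrarily close to $1/k$ and their classes induce any prescribed graph. Hence $\pi=\pi_{\theta,\mu}$ has full support.

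A *marked sample* $s$ records the graph on $n$ nodes together with their partition into classes. Let $\widetilde{\mathcal P}_n\supset\mathcal P_n$ consist of the conditional expectations $\hat h$ of functions of marked samples, given the weighted classes and their edges. Almost surely, distinct classes have distinct neighborhoods. Two nodes therefore share a class exactly when they have the same neighbors among infinitely many further nodes. It follows that each $\hat h$ is a bounded measurable function of the graphon. Formula (2) extends to these functions.

Let $s^{u\leftarrow v}$ move $u$ into the class of $v$. Let $s^{u\leftarrow*}$ put $u$ in a new class, with independent $\mathrm{Ber}(\mu)$ edges to the other classes. Define

$$Qh(s)=\sum_{u\ne v}\big(h(s^{u\leftarrow v})-h(s)\big)+\theta\sum_u\big(\mathbb E\,h(s^{u\leftarrow*})-h(s)\big).$$

Let $h$ depend on nodes $1,\dots,n$, and let $h'$ depend on the next $n'$ nodes. Resampling a node $u\le n$ from its conditional law preserves $\mathbb E[hh']$. Summing this identity over $u$ gives

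$$0=\mathbb E[h'\,Qh]+\sum_{u\le n<v}\mathbb E\big[\big(h(s^{u\leftarrow v})-h(s)\big)h'(s)\big].$$

Given the graphon, the last sum is $\mathrm{Cov}_m(\partial\hat h,\partial\hat h')=\Gamma(\hat h,\hat h')$. Thus $S\hat h=\widehat{Qh}$ satisfies (3) on the dense algebra $\bigcup_n\widetilde{\mathcal P}_n$. In particular, $S$ is well defined and symmetric there.

Each term $h(s^{u\leftarrow v})$ or $\mathbb E\,h(s^{u\leftarrow*})$ depends on only $n-1$ nodes. Hence

$$Sf+n(n-1+\theta)f\in\widetilde{\mathcal P}_{n-1}\qquad\text{for }f\in\widetilde{\mathcal P}_n.$$

By symmetry, $S$ acts as $-n(n-1+\theta)$ on $\widetilde{\mathcal P}_n\ominus\widetilde{\mathcal P}_{n-1}$. This gives the eigenbasis, and it shows that $S$ is essentially self-adjoint.

For a polynomial $P$, we have $\Gamma(P(f),P(f))=P'(f)^2\,\Gamma(f,f)$. By polynomial approximation in $C^1$, smooth contractions do not increase the closure of the form $\int\Gamma\,d\pi$. The closure is therefore a Dirichlet form, and its semigroup is Markov.

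Finally, the functions $p_H$ for non-isomorphic $n$-node graphs are linearly independent. To see this, take the coefficient of $x_1\cdots x_n$ in their restrictions to each $n$-node graph. Full support preserves this independence in $L^2(\pi)$, so

$$2^{\binom n2}/n!\le\dim\widetilde{\mathcal P}_n\le n^n\,2^{\binom n2}.$$

The terms of the series in Theorem 3 are orthogonal. The sum of their squared norms lies between the supremum and the sum over $n$ of

$$e^{-2n(n-1+\theta)t}\dim\widetilde{\mathcal P}_n=\exp\Big[\big(\tfrac12\log2-2t\big)n^2+O(n\log n)\Big].$$

It is finite for $t>\frac14\log2$ and infinite for $t<\frac14\log2$. ∎
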